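# A Short Proof of Consistent Estimation of Identifiable Nonparametric Mixture Models from Grouped Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Ritchie, Vandermeulen and Scott proved that a weighted kernel density estimator recovers every identifiable finite mixture of square integrable densities from grouped observations. The hard step is to show that convergence of the distribution on groups forces convergence of the weights and components. This note gives an elementary proof of that step on an arbitrary measurable space. A second moment inequality shows that each fitted component of non-negligible weight is nearly determined by its values on finitely many fixed sets. One application of the Bolzano–Weierstrass theorem then finishes the argument. We also prove the remaining steps, obtaining the full consistency theorem for the original estimator under the original hypotheses.

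## 1 Introduction

A population made up of $M$ subpopulations has a density of the form

$$p=\sum_{m=1}^M w_m^*p_m^*,\tag{1}$$

with distinct densities $p_m^*$ and positive weights $w_m^*$ summing to one. When the $p_m^*$ are unrestricted, single draws from $p$ do not determine them. They can become identifiable if the draws arrive in groups of $N$, with each group coming from one unobserved subpopulation.

Ritchie, Vandermeulen and Scott [1] showed that identifiability and square integrability then suffice for strongly consistent estimation. They fit a mixture of product densities to the groups, prove that the fit converges, and deduce that its components converge. The last deduction is the difficult one, because probability measures do not form a compact set in total variation.

Our contribution is a short proof of this deduction. We find sets $A_1,\dots,A_R$ and signed measures $e_1,\dots,e_R$, depending only on the true mixture, such that any fitted component $\nu$ of weight $v$ satisfies

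$$v\,\Big\|\nu-\sum_{r=1}^R\nu(A_r)e_r\Big\|^2\le C\cdot(\text{total variation error on groups}).$$

It is therefore enough to make the weights and the numbers $\nu(A_r)\in[0,1]$ converge. The inequality uses only a dual basis and Fubini's theorem. No result of [1] is assumed anywhere below.

## 2 Background and Previous Work

Vandermeulen and Scott [2] proved that groups of size $2M-1$ identify every mixture with $M$ components, and that pairs suffice for jointly irreducible components. Vandermeulen and Saitenmacher [3] gave bounds under intermediate degrees of linear independence. Wei and Nguyen [4] obtained rates for parametric components.

For arbitrary identifiable mixtures, the only earlier proof of component convergence that we know is in Appendix E of [1] (we use the arXiv numbering). That proof first removes the singular part of each fitted component and renormalizes. It then truncates the Radon–Nikodym derivatives, renormalizes again, and passes to a tensor product of Hilbert spaces, where it projects orthogonally onto the span of the true components. This gives a compactness lemma for fixed weights. Two arguments by contradiction follow, one for the weights and one for the components. Our proof needs no densities, truncation or Hilbert space, and it treats weights and components together.

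We retain one idea from [1, Lemma 3]: square a test function that annihilates the true components, so that the fitted components cannot cancel. The same device appears for exact identities in [3, eq. (7)]. The change here is to build the test function from indicators, which makes it bounded and hence usable directly in total variation.

Reduction to finitely many sets also has precedents. Hettmansperger and Thomas [5] discretize repeated measurements, and Allman, Matias and Rhodes [6] choose cut points that preserve linear independence. On finite sample spaces, Rabani, Schulman and Swamy [7] use pairs to locate the affine hull of the components.

For convergence on groups we follow the strategy of [1] in compressed form. In place of the density estimation results quoted there, we use Scheffé's identity and the bounded differences method, which Devroye [8] applied to kernel estimators.

## 3 Notation

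Write $[M]=\{1,\dots,M\}$, and let $\Delta^M$ be the set of probability vectors of length $M$. Lebesgue norms are written $\|\cdot\|_1$ and $\|\cdot\|_2$. For a finite signed measure $s$, the total variation norm is $\|s\|$. It equals the $L^1$ norm of the density when there is one, and for bounded measurable $f$,

$$\Big|\int f\,ds\Big|\le\|s\|\sup|f|,\qquad \|s\|\le2\sup_A|s(A)|.\tag{2}$$

The $N$-fold product of a function or measure $g$ is $g^{\times N}$. Products are multilinear, and the norm of a product is the product of the norms. Hence $g\mapsto g^{\times N}$ is continuous both in $L^2$ and in total variation.

## 4 Problem Statement

Fix $N\ge1$ and a measurable space $(\Omega,\mathcal F)$. Following [2], a *mixture of measures* is a finite sum $\mathscr P=\sum_m w_m\delta_{\mu_m}$, where $w$ is a probability vector and the $\mu_m$ are probability measures on $\Omega$. Its *components* are the distinct measures that receive positive mass. Its distribution on groups is

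$$V_N(\mathscr P)=\sum_m w_m\mu_m^{\times N}.$$

The mixture is *$N$-identifiable* if no other mixture with at most as many components has the same distribution on groups. Mixtures of densities are a special case.

For estimation, take the model (1) on $\mathbb R^d$, with $M$ known and every $p_m^*\in L^2$. Unobserved labels $Z_1,Z_2,\ldots\in[M]$ are iid with law $w^*$. Given the labels, the observations $X_{i,l}$, for $i\ge1$ and $l\in[N]$, are independent, and $X_{i,l}$ has density $p^*_{Z_i}$. Thus the groups $\mathbf X_i=(X_{i,1},\dots,X_{i,N})$ are iid with density

$$q=\sum_{m=1}^M w_m^*(p_m^*)^{\times N}.$$

The task is to recover the weights and components, up to order, from $\mathbf X_1,\dots,\mathbf X_n$.

## 5 A Weighted Kernel Density Estimator

We recall the estimator of [1]. Let $k$ be a probability density on $\mathbb R^d$ bounded by $C_k$. For a bandwidth $\sigma=\sigma_n>0$, put $k_\sigma(x)=\sigma^{-d}k(x/\sigma)$ and $B=C_k\sigma^{-d}$. Then $0\le k_\sigma\le B$ and $\|k_\sigma\|_2^2\le B$.

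Let $n>N$, and index the observations by $I=[n]\times[N]$. For $w\in\Delta^M$ and probability vectors $\alpha_1,\dots,\alpha_M$ on $I$, set

$$p(x;\alpha_m)=\sum_{a\in I}\alpha_{m,a}k_\sigma(x-X_a),\qquad q_{w,\alpha}=\sum_{m=1}^M w_m\,p(\cdot\,;\alpha_m)^{\times N}.$$

Expanding the products gives $q_{w,\alpha}=\sum_{t\in I^N}c_tK_t$, where

$$c_t=\sum_{m=1}^M w_m\prod_{l=1}^N\alpha_{m,t_l},\qquad K_t(y_1,\dots,y_N)=\prod_{l=1}^N k_\sigma(y_l-X_{t_l}).$$

The $c_t$ are nonnegative and sum to one. With $h_t=\int K_t\,q$, the integrated square error is, up to a constant,

$$J(w,\alpha):=\|q-q_{w,\alpha}\|_2^2-\|q\|_2^2=\|q_{w,\alpha}\|_2^2-2\sum_t c_th_t.$$

For each $t$, fix a nonrandom set $L_t\subset[n]$ of size at most $N$ containing the group indices of $t_1,\dots,t_N$. Define

$$\hat h_t=\frac1{n-|L_t|}\sum_{i\in[n]\setminus L_t}K_t(\mathbf X_i),\qquad \hat J(w,\alpha)=\|q_{w,\alpha}\|_2^2-2\sum_t c_t\hat h_t.$$

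Let $(\hat w,\hat\alpha)$ be any minimizer of $\hat J$, which is a polynomial on a compact set, and put $\hat q=q_{\hat w,\hat\alpha}$.

For $N=2$, the smallest choice of $L_t$ gives the leave-one-out/leave-two-out estimator of [1, Section 5]. The choice $|L_t|=N$ gives the leave-$N$-out estimator of [1, Appendix C.2]. (The display there prints $w_m$ inside the product over coordinates. We read it outside, as the expansion of the square error requires.)

## 6 Theoretical Results

We state the results with brief sketches and give complete proofs in Appendices A, B and C. The first is the oracle inequality. For the two choices of $L_t$ above, it gives Theorems 1 and 1a of [1] with the same constants.

**Theorem 1.** *For $\epsilon>0$, let*

$$\delta=2\sum_{t\in I^N}\exp\Big\{-\frac{(n-|L_t|)\,\sigma^{2Nd}\epsilon^2}{8C_k^{2N}}\Big\}.$$

*Outside an event of probability at most $\delta$,*

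$$\|q-\hat q\|_2^2\le\inf_{w,\alpha}\|q-q_{w,\alpha}\|_2^2+\epsilon.$$

*Proof sketch.* The difference $J-\hat J$ is twice a convex combination of the errors $\hat h_t-h_t$, and Hoeffding's inequality controls each of them.

Convergence on groups follows, with no identifiability assumption. This is Theorems 2 and 2a of [1].

**Theorem 2.** *Suppose that $\sigma\to0$ and $n\sigma^{2Nd}/\log n\to\infty$. Then $\|q-\hat q\|_1\to0$ almost surely.*

*Proof sketch.* In Theorem 1, compare $\hat q$ with the kernel estimator that knows the labels.

Next comes the central step, Theorem 4 of [1], which contains their Theorem 3. We allow zero weights and repeated measures in $\mathscr P_j$, so every mixture with at most $M$ components is covered.

**Theorem 3.** *On any measurable space, let $\mathscr P=\sum_{m=1}^M w_m\delta_{\mu_m}$ be $N$-identifiable with $M$ components. Suppose the mixtures $\mathscr P_j=\sum_{m=1}^M w_{m,j}\delta_{\mu_{m,j}}$ satisfy $\|V_N(\mathscr P_j)-V_N(\mathscr P)\|\to0$. Then*

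$$D_j:=\min_\pi\sum_{m=1}^M\Big(|w_{\pi(m),j}-w_m|+\|\mu_{\pi(m),j}-\mu_m\|\Big)\longrightarrow0,$$

*where $\pi$ ranges over the permutations of $[M]$. In particular, $\mathscr P_j$ has exactly $M$ components for all large $j$.*

*Proof sketch.* Pass to a subsequence on which the weights and the numbers $\mu_{m,j}(A_r)$ converge. By the inequality in the introduction, every component with positive limiting weight converges. Identifiability determines the limit.

Together these give the main result of [1], stated there as Corollaries 1 and 4.

**Corollary 1.** *Suppose that the mixture (1) is $N$-identifiable, that $\sigma\to0$, and that $n\sigma^{2Nd}/\log n\to\infty$. Almost surely, there are permutations $\pi_n$ such that, for every $m$,*

$$\hat w_{\pi_n(m)}\to w_m^*\qquad\text{and}\qquad\|p(\cdot\,;\hat\alpha_{\pi_n(m)})-p_m^*\|_1\to0.$$

*Proof.* Apply Theorem 3 on each sample path where the convergence in Theorem 2 holds. ∎

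## 7 Conclusion

The compactness behind the theorem of Ritchie, Vandermeulen and Scott is that of a finite-dimensional cube. Two observations per group reduce each fitted component to finitely many probabilities, up to a controlled error. The remaining observations are needed only to identify the limit. As in [1], the statistical results concern a global minimizer of $\hat J$.

# Appendices

## A Proof of Theorem 1

We use Hoeffding's inequality (see [9]): an average of $\ell$ iid variables in $[0,b]$ differs from its mean by more than $u>0$ with probability at most $2\exp(-2\ell u^2/b^2)$.

*Proof.* Condition on the groups indexed by $L_t$. This fixes $K_t$, and the variables $K_t(\mathbf X_i)$ for $i\notin L_t$ are then iid in $[0,B^N]$ with mean $h_t$. Hence

$$P\big(|\hat h_t-h_t|>\epsilon/4\big)\le2\exp\Big\{-\frac{(n-|L_t|)\epsilon^2}{8B^{2N}}\Big\}.$$

By a union bound, $\max_t|\hat h_t-h_t|\le\epsilon/4$ outside an event of probability at most $\delta$. Since $(c_t)$ is a probability vector, this gives $|J-\hat J|\le\epsilon/2$ everywhere. Then, for all $(w,\alpha)$,

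$$J(\hat w,\hat\alpha)\le\hat J(\hat w,\hat\alpha)+\epsilon/2\le\hat J(w,\alpha)+\epsilon/2\le J(w,\alpha)+\epsilon.\qquad∎$$

## B Proof of Theorem 2

We use two textbook facts.

* **Bounded differences** [9]. Let $Y$ be a function of $\ell$ independent variables that changes by at most $b$ when any one of them is changed. Then $P(Y>\mathbb EY+u)\le\exp\{-2u^2/(\ell b^2)\}$ for $u>0$.
* **Approximate identities** [10, Theorem 8.14]. For $g\in L^2$, we have $k_\sigma*g\to g$ in $L^2$ as $\sigma\to0$.

*Proof.* Let $n_m$ count the indices $i\le n$ with $Z_i=m$. Condition on the whole label sequence, which almost surely satisfies $n_m/n\to w_m^*>0$ for every $m$. For large $n$, choose $\tilde\alpha_m$ so that

$$p(x;\tilde\alpha_m)=\frac1{n_m}\sum_{i\le n:\,Z_i=m}k_\sigma(x-X_{i,1}).$$

This is an average of iid functions with mean $k_\sigma*p_m^*$ and $L^2$ norm at most $\sqrt B$. Put $Y=\|p(\cdot\,;\tilde\alpha_m)-k_\sigma*p_m^*\|_2$. Integrating the pointwise variance gives $\mathbb EY^2\le B/n_m$, and changing one observation changes $Y$ by at most $2\sqrt B/n_m$. Therefore

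$$P\big(Y>\sqrt{B/n_m}+\epsilon\big)\le\exp\{-n_m\epsilon^2/(2B)\}.$$

The bandwidth conditions imply $n_m/(B\log n)\to\infty$, so $Y\to0$ almost surely by Borel–Cantelli. Thus $p(\cdot\,;\tilde\alpha_m)\to p_m^*$ in $L^2$, and by continuity of products $q_{w^*,\tilde\alpha}\to q$ in $L^2$. This holds almost surely for almost every label sequence, and hence almost surely.

For each $\epsilon>0$, the $\delta$ of Theorem 1 is at most $2(Nn)^N\exp\{-(n-N)\epsilon^2/(8B^{2N})\}$. This is summable in $n$ because $n/(B^{2N}\log n)\to\infty$. Theorem 1 and Borel–Cantelli now give $\|q-\hat q\|_2\to0$ almost surely.

Finally, $q$ and $\hat q$ are probability densities. For any ball $U\subset\mathbb R^{Nd}$, the Cauchy–Schwarz inequality gives

$$\|q-\hat q\|_1=2\int(q-\hat q)_+\le2\operatorname{vol}(U)^{1/2}\|q-\hat q\|_2+2\int_{U^c}q.$$

Let $n\to\infty$, and then let $U$ increase to the whole space. ∎

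## C Proof of Theorem 3

**Lemma 1.** *Let $N\ge2$, and let $\mathscr P=\sum_{m=1}^M w_m\delta_{\mu_m}$ be a mixture. There exist sets $A_1,\dots,A_R\in\mathcal F$, finite signed measures $e_1,\dots,e_R$, and a constant $C$ such that, for every mixture $\mathscr Q=\sum_l v_l\delta_{\nu_l}$ and every $l$,*

$$v_l\,\Big\|\nu_l-\sum_{r=1}^R\nu_l(A_r)e_r\Big\|^2\le C\,\|V_N(\mathscr Q)-V_N(\mathscr P)\|.$$

*Proof.* Let $S=\operatorname{span}(\mu_1,\dots,\mu_M)$. The functionals $s\mapsto s(A)$, for $A\in\mathcal F$, separate the points of this finite-dimensional space, so they span its dual. Choose $A_1,\dots,A_R$ whose functionals form a basis, and let $e_1,\dots,e_R\in S$ be the dual basis. The linear map

$$T\nu=\nu-\sum_r\nu(A_r)e_r$$

then vanishes on $S$.

Fix $A\in\mathcal F$ and put

$$f=\mathbf 1_A-\sum_r e_r(A)\mathbf 1_{A_r}.$$

Then $\int f\,d\nu=(T\nu)(A)$ for every finite measure $\nu$. Also $|f|\le c:=1+\sum_r\|e_r\|$, a bound that does not depend on $A$. Since every $T\mu_m$ is zero, Fubini's theorem and (2) give

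$$\sum_l v_l\,\big[(T\nu_l)(A)\big]^2=\int f(x_1)f(x_2)\,d\big(V_N(\mathscr Q)-V_N(\mathscr P)\big)\le c^2\,\|V_N(\mathscr Q)-V_N(\mathscr P)\|.$$

The terms on the left are nonnegative, so each satisfies the same bound. Taking the supremum over $A$ and using (2) proves the lemma with $C=4c^2$. ∎

*Proof of Theorem 3.* If $N=1$, identifiability forces $\mathscr P=\delta_{V_1(\mathscr P)}$. Then $M=1$ and the conclusion is the hypothesis.

Let $N\ge2$. It suffices to show that every subsequence has a further subsequence along which $D_j\to0$. By Bolzano–Weierstrass, choose the further subsequence so that the finitely many numbers $w_{m,j}$ and $\mu_{m,j}(A_r)$ in $[0,1]$ all converge, say to $v_m$ and $a_{m,r}$. Then $v\in\Delta^M$.

If $v_m>0$, Lemma 1 gives

$$\mu_{m,j}\to\nu_m:=\sum_r a_{m,r}e_r$$

in total variation, so $\nu_m$ is a probability measure. If $v_m=0$, then $\|w_{m,j}\mu_{m,j}^{\times N}\|=w_{m,j}\to0$. Consequently

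$$V_N(\mathscr P)=\lim_jV_N(\mathscr P_j)=\sum_{m:\,v_m>0}v_m\nu_m^{\times N}.$$

The mixture $\sum_{m:\,v_m>0}v_m\delta_{\nu_m}$ has at most $M$ components, so by identifiability it equals $\mathscr P$. Since $\mathscr P$ has exactly $M$ components, every $v_m$ is positive and the pairs $(v_m,\nu_m)$ are a permutation of the pairs $(w_m,\mu_m)$. Hence $D_j\to0$ along this subsequence, as required.

The final assertion of the theorem follows because the $w_m$ are positive and the $\mu_m$ are distinct. ∎
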